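# A Quadratic Threshold for the Coderivative Test of Local Strong Maximal Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nghia, Pham and Tran showed that a hypomonotone mapping on $\mathbb R^n$ whose limiting coderivative is positive definite at a point need not be locally strongly monotone. This paper determines how far hypomonotonicity must be strengthened along cycles for this test to become valid. Let $r_m$ be the local hypomonotonicity constant on cycles of length $m$. For $n\ge2$ and nonnegative bounds $\rho_m$, $m\ge3$, the test is valid for all hypomonotone mappings with locally closed graph and $r_m\le\rho_m$ if and only if $\inf_m\rho_m/m^2=0$. The same condition decides whether positive definiteness implies positive definiteness with a modulus in this class, which answers a question of those authors. For locally maximally hypomonotone mappings with finite monotonicity modulus, the coderivative overestimates the modulus by at most $\pi^2\liminf r_m/m^2$, and their counterexample attains this bound. In particular, the test is valid for the sum of a Lipschitz mapping and the subdifferential of a continuously prox-regular function. Under an almost everywhere smoothness assumption, we also compute the worst error of the test over a class of convex gradient perturbations of a given mapping.

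**Keywords** Local strong maximal monotonicity · Limiting coderivative · Positive definiteness · Cyclic hypomonotonicity · Variational analysis

**Mathematics Subject Classification (2020)** Primary 49J53 · Secondary 49J52, 47H05

## 1 Introduction

Local strong maximal monotonicity underlies tilt stability of minimizers [14] and full stability of variational systems [11]. It can be characterized by regular coderivatives [11] or graphical derivatives [7] at all points near the reference point; see also [9]. A test that uses the reference point alone is easier to apply. Mordukhovich and Nghia [11, Conjecture 3.6] proposed such a test for hypomonotone mappings, namely positive definiteness of the limiting coderivative. The test is correct for Lipschitz mappings, for subdifferentials of continuously prox-regular functions, and for smooth perturbations of these subdifferentials [11, 14].

Nghia, Pham and Tran [12] disproved the conjecture in the plane. They confirmed it in dimension one, and they proved a version of it when the inverse has symmetric Jacobians. They also asked whether positive definiteness of the coderivative always holds with a positive modulus. Gfrerer and Outrata [8] later characterized, for locally maximally hypomonotone mappings, strong metric regularity combined with an asymptotic form of monotonicity. These results do not locate the boundary between the valid cases and the counterexample.

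We locate it by means of the hypomonotonicity constants $r_m$ on cycles of length $m$. The conjecture assumes only $r_2<\infty$. The constants are bounded above in dimension one and for the subdifferentials just mentioned, and they grow at most linearly for Lipschitz mappings. We prove that the conjecture holds under every subquadratic growth. This covers the sum of such a subdifferential and a *nonsmooth* Lipschitz mapping. For $n\ge2$, the conjecture fails under the bound $r_m\le\varepsilon m^2$, however small $\varepsilon>0$ is. The positive part follows from an estimate of the error of the test, for which the counterexample of [12] is extremal at every cycle length. The question about the modulus has the same threshold, as an explicit semialgebraic maximally monotone mapping shows.

Several ingredients come from earlier work. Limits of tangent spaces to graphs are used as in [8, 13]. The link between cycles of length $m$ and the angle $\pi/m$ is due to Asplund [1], and a related notion of cyclic hypomonotonicity appears in [5]. For one fixed $m$, our estimate is close to the results of Baillon and Haddad [2] on angle-bounded operators and to Lin's Schur complement inequality for sector matrices [10]. The threshold appears when $m$ tends to infinity and $r_m$ is allowed to diverge.

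Section 2 collects definitions and known facts. Section 3 proves the error estimate, its sharpness, and the threshold theorem. Section 4 gives an exact formula for individual mappings that are smooth almost everywhere, and Section 5 contains concluding remarks.

## 2 Preliminaries

Throughout, $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has a graph that is locally closed around $(\bar x,\bar v)\in\operatorname{gph}T$, and local properties refer to this point. For $T+\sigma I$ they refer to $(\bar x,\bar v+\sigma\bar x)$. With $N$ denoting the limiting normal cone [15], the *limiting coderivative* is
$$D^*T(\bar x|\bar v)(w):=\{z\mid (z,-w)\in N_{\operatorname{gph}T}(\bar x,\bar v)\}.$$
It is *positive definite* if
$$\langle z,w\rangle>0\quad\text{for all } w\ne0,\ z\in D^*T(\bar x|\bar v)(w).\tag{2.1}$$
We compare two extended real numbers, where $\inf\emptyset=\infty$:
$$\begin{aligned}\kappa(T)&:=\inf\{\langle z,w\rangle\mid z\in D^*T(\bar x|\bar v)(w),\ \|w\|=1\},\\ \mu(T)&:=\sup\{\sigma\in\mathbb R\mid \langle v_1-v_2,x_1-x_2\rangle\ge\sigma\|x_1-x_2\|^2\text{ for all }(x_i,v_i)\in\operatorname{gph}T\text{ near }(\bar x,\bar v)\}.\end{aligned}$$
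Both increase by $\sigma$ when $\sigma I$ is added to $T$. Conditions (2.1) and $\kappa(T)>0$ are conditions (3.4) and (3.9) of [12].

**Definition 2.1** (**local monotonicity properties**) The mapping $T$ is *locally hypomonotone* if $\mu(T)>-\infty$. It is *locally maximally hypomonotone* if its graph coincides near $(\bar x,\bar v)$ with that of $Q-sI$ for some maximally monotone $Q$ and some $s\in\mathbb R$. It is *locally strongly maximally monotone* if this holds with $s=0$ and, in addition, $\mu(T)>0$.

By [9, Theorem 3.3], this form of local maximality agrees with the one in [11, 12]. We use the following known facts.

- $T$ is locally strongly maximally monotone if and only if $\mu(T)>0$ and $T^{-1}$ has a Lipschitz single-valued localization around $(\bar v,\bar x)$ [11, Lemma 3.3].
- $T^{-1}$ is Lipschitz-like around $(\bar v,\bar x)$ if and only if $0\in D^*T(\bar x|\bar v)(w)$ implies $w=0$. This is the Mordukhovich criterion [15, Theorem 9.40].
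- Let $P$ be Lipschitz near $\bar y$, and let $Y$ be a set of differentiability points of full measure near $\bar y$. Write $\nabla_YP(\bar y)$ for the set of limits of $\nabla P(y_k)$ with $Y\ni y_k\to\bar y$. By [15, Proposition 9.24] and [4, Theorem 2.5.1],
$$\{A^Tu\mid A\in\nabla_YP(\bar y)\}\subset D^*P(\bar y)(u)\subset\operatorname{co}\{A^Tu\mid A\in\nabla_YP(\bar y)\}.\tag{2.2}$$

**Lemma 2.2** (**automatic maximality**) *If $\mu(T)>0$ and (2.1) holds, then $T$ is locally strongly maximally monotone. If $\mu(T)>-\infty$ and $\kappa(T)>-\infty$, then $T$ is locally maximally hypomonotone.*

*Proof* Under (2.1), $T^{-1}$ is Lipschitz-like. Hence $T^{-1}(v)$ meets any given neighborhood of $\bar x$ when $v$ is near $\bar v$. Since $\mu(T)>0$, a small localization of $T^{-1}$ is single-valued and Lipschitz. This proves the first assertion. The second follows by applying the first to $T+sI$ for large $s$. □

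For a cyclic sequence $f=(f_1,\dots,f_m)$ of numbers or vectors, with indices modulo $m\ge2$, put $\|\Delta f\|:=(\sum_i\|f_i-f_{i+1}\|^2)^{1/2}$. If $\bar f$ is its mean, the discrete Wirtinger inequality [6] states that $4\sin^2(\pi/m)\sum_i\|f_i-\bar f\|^2\le\|\Delta f\|^2$. Consequently,
$$\Big|\sum_i\langle f_i,h_i-h_{i\pm1}\rangle\Big|\le\frac{\|\Delta f\|\,\|\Delta h\|}{2\sin(\pi/m)}.\tag{2.3}$$
For a real cyclic sequence $\xi$, set $\xi_+:=\max_i|\xi_i|$ and $\xi_-:=\min_i|\xi_i|$. Then
$$\xi_+-\xi_-\le\tfrac12\sum_i|\xi_i-\xi_{i+1}|\le\tfrac12\sqrt m\,\|\Delta\xi\|.\tag{2.4}$$

## 3 Cyclic Hypomonotonicity and the Validity of the Coderivative Test

We begin with the statement under study and the constants that govern it.

**Conjecture 3.1** (**the coderivative test,** [11, Conjecture 3.6]) *A locally hypomonotone mapping with locally closed graph is locally strongly maximally monotone if and only if it satisfies (2.1).*

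**Definition 3.2** (**cyclic hypomonotonicity constants**) For $m\ge2$, let $r_m(T)\in[-\infty,\infty]$ be the infimum of all $r\in\mathbb R$ such that
$$\sum_{i=1}^m\langle v_i,x_i-x_{i+1}\rangle\ge-\frac r2\|\Delta x\|^2\tag{3.1}$$
for all $(x_1,v_1),\dots,(x_m,v_m)\in\operatorname{gph}T$ in some neighborhood of $(\bar x,\bar v)$. The neighborhood may depend on $m$ and $r$.

Clearly $r_2=-\mu$, and repeating a point shows that $r_m\le r_{m+1}$. Since $\sum_i\langle x_i,x_i-x_{i+1}\rangle=\frac12\|\Delta x\|^2$, we have $r_m(T+\sigma I)=r_m(T)-\sigma$.

Let $T$ be locally maximally hypomonotone, with $Q$ and $s$ as in Definition 2.1. Put
$$t:=s+1,\qquad J:=(Q+I)^{-1},\qquad \bar y:=\bar v+t\bar x.$$
By Minty's theorem, $\Phi(y):=(J(y),y-tJ(y))$ is a bi-Lipschitz parametrization of $\operatorname{gph}T$ near $\Phi(\bar y)=(\bar x,\bar v)$. Every Jacobian $B$ of $J$, and every limit of such Jacobians, satisfies
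$$\langle Bh,h\rangle\ge\|Bh\|^2\quad\text{for all }h\in\mathbb R^n.\tag{3.2}$$

Consider any matrix $B$ satisfying (3.2), and let $D:=\operatorname{Im}B$. Since $B+B^T$ is positive semidefinite, $\operatorname{Ker}B=\operatorname{Ker}B^T=D^\perp$. Thus we may define operators on $D$ by
$$M:=(B|_D)^{-1}-tI,\qquad S:=\tfrac12(M+M^T),\qquad K:=\tfrac12(M-M^T).$$
Let $\lambda(B)$ be the least eigenvalue of $S$, with $\lambda(0):=\infty$. For $a=Bh$ we have $\langle Bh,h\rangle=\langle(S+tI)a,a\rangle$, and therefore
$$\lambda(B)\ge\sigma\iff\langle Bh,h\rangle\ge(\sigma+t)\|Bh\|^2\ \text{ for all }h.\tag{3.3}$$
In particular, $\lambda\ge1-t$ and $\lambda$ is upper semicontinuous. Also $\lambda(B^T)=\lambda(B)$, because $B^T$ corresponds to $M^T$.

The next lemma shows that $\mu$ and $\kappa$ differ only in whether $\lambda$ is applied before or after passing to the limit. Its first formula is a form of [13, Lemma 5.6].

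**Lemma 3.3** (**formulas for the two moduli**) *Let $T$ be locally maximally hypomonotone, and let $Y$ be a set of differentiability points of $J$ of full measure near $\bar y$. Then*
$$\mu(T)=\liminf_{Y\ni y\to\bar y}\lambda(\nabla J(y))\ \le\ \inf_{B\in\nabla_YJ(\bar y)}\lambda(B)=\kappa(T).$$
*For each nonzero $B\in\nabla_YJ(\bar y)$ there are a unit vector $w$ and $z\in D^*T(\bar x|\bar v)(w)$ with $\langle z,w\rangle=\lambda(B)$.*

*Proof* Let $\sigma>-t$. The inequality defining $\mu(T)$ reads
$$\langle J(y_1)-J(y_2),y_1-y_2\rangle\ge(\sigma+t)\|J(y_1)-J(y_2)\|^2.\tag{3.4}$$
If (3.4) holds on an open ball, differentiation gives $\lambda(\nabla J)\ge\sigma$ at the points of $Y$ in that ball. Conversely, suppose the latter holds on a small ball about $\bar y$. For almost every pair $y_1,y_2$ in the ball, almost every point of $[y_1,y_2]$ lies in $Y$. Integrating (3.3) along the segment with $h=y_1-y_2$ and using Jensen's inequality gives (3.4). It extends to all pairs by continuity. This proves the formula for $\mu(T)$. The middle inequality follows from upper semicontinuity of $\lambda$.

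A linear change of variables shows that $z\in D^*T(\bar x|\bar v)(w)$ if and only if $-w\in D^*J(\bar y)(-h)$, where $h:=z+tw$. Suppose $\lambda(B)\ge\sigma>-t$ for all $B\in\nabla_YJ(\bar y)$. Then every $B^Th$ lies in the convex set $\{u\mid\langle u,h\rangle\ge(\sigma+t)\|u\|^2\}$. By (2.2), so does $w$. Hence $\langle z,w\rangle\ge\sigma\|w\|^2$, and $\kappa(T)\ge\sigma$.

Finally, let $B\in\nabla_YJ(\bar y)$ be nonzero, let $w$ be a unit eigenvector of $S$ for $\lambda(B)$, and put $z:=M^Tw$. Then $B^T(z+tw)=w$. Thus $z\in D^*T(\bar x|\bar v)(w)$ by (2.2), and $\langle z,w\rangle=\lambda(B)$. □

We now bound the upward jump of $\lambda$ in terms of the skew parts.

**Lemma 3.4** (**jump of the least eigenvalue**) *Let $B_k\to B$ satisfy (3.2), with associated $D_k,M_k,S_k,K_k$. Suppose that $\lambda_k:=\lambda(B_k)\to\lambda_\infty\in\mathbb R$, and let $a_k$ be unit vectors with $S_ka_k=\lambda_ka_k$. Assume that for some $\gamma\ge0$ and $\sigma_0\in\mathbb R$,*
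$$\langle K_ka_k,b\rangle^2\le\gamma\langle(S_k+\sigma_0I)b,b\rangle\quad\text{for all }b\in D_k\text{ and all large }k.\tag{3.5}$$
*Then $\lambda(B)\le\lambda_\infty+\gamma$.*

*Proof* Fix $\sigma>\max\{\sigma_0,t,\gamma-\lambda_\infty\}$. Let $u_k\in D_k$ solve $(M_k+\sigma I)u_k=(\lambda_k+\sigma)a_k$, and put $b_k:=u_k-a_k$. Then $(M_k+\sigma I)b_k=-K_ka_k$, so
$$e_k:=\langle(S_k+\sigma I)b_k,b_k\rangle=-\langle K_ka_k,b_k\rangle.$$
By (3.5), $e_k^2\le\gamma e_k$. Hence $e_k\le\gamma$ and $\|b_k\|^2\le\gamma/(\lambda_k+\sigma)$. Since $a_k$ lies in the kernel of the symmetric operator $S_k-\lambda_kI$,
$$\langle(S_k-\lambda_kI)u_k,u_k\rangle=\langle(S_k-\lambda_kI)b_k,b_k\rangle\le e_k\le\gamma.$$
The vectors $h_k:=(M_k+tI)u_k=(\lambda_k+\sigma)a_k-(\sigma-t)u_k$ are bounded and satisfy $B_kh_k=u_k$. Any cluster point $h$ therefore satisfies
$$\langle Bh,h\rangle\le(\lambda_\infty+t)\|Bh\|^2+\gamma,\qquad\|Bh\|\ge1-\sqrt{\gamma/(\lambda_\infty+\sigma)}>0.$$
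By (3.3), $\lambda(B)\le\lambda_\infty+\gamma\big(1-\sqrt{\gamma/(\lambda_\infty+\sigma)}\big)^{-2}$. It remains to let $\sigma\to\infty$. □

The following lemma is the necessity part of Asplund's criterion [1], applied to tangent spaces.

**Lemma 3.5** (**cycles control the skew part**) *Let $T$ be locally maximally hypomonotone, $m\ge3$, and $r>r_m(T)$. At every differentiability point $y$ of $J$ near $\bar y$, the operators associated with $\nabla J(y)$ satisfy*
$$\langle Ka,b\rangle^2\le\tan^2(\pi/m)\,\langle(S+rI)a,a\rangle\,\langle(S+rI)b,b\rangle\quad\text{for all }a,b\in D,$$
*and $S+rI$ is positive semidefinite.*

*Proof* Put $\varphi:=2\pi/m$ and $u_j:=a\cos j\varphi+b\sin j\varphi$. Apply (3.1) to the points
$$\Phi\big(y+\varepsilon(M+tI)u_j\big)=\Phi(y)+\varepsilon(u_j,Mu_j)+o(\varepsilon).$$
Inequality (3.1) is invariant under translations of the graph. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ thus gives
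$$0\le\sum_j\langle(M+rI)u_j,u_j-u_{j+1}\rangle=\frac m2\Big[(1-\cos\varphi)\big(q(a)+q(b)\big)-2\sin\varphi\,\langle Ka,b\rangle\Big],$$
where $q(u):=\langle(S+rI)u,u\rangle$. Hence $q\ge0$ and $2\langle Ka,b\rangle\le\tan(\pi/m)(q(a)+q(b))$. Replace $(a,b)$ by $(\tau a,\pm b/\tau)$ and take the infimum over $\tau>0$. □

**Theorem 3.6** (**error of the coderivative test**) *Let $T$ be locally maximally hypomonotone with $\mu(T)<\infty$. Then*
$$0\le\kappa(T)-\mu(T)\le\gamma_*:=\inf_{m\ge3}\big(\mu(T)+r_m(T)\big)\tan^2\frac\pi m\le\pi^2\liminf_{m\to\infty}\frac{r_m(T)}{m^2}.\tag{3.6}$$
*If $\gamma_*<\infty$, there are a unit vector $w$ and $z\in D^*T(\bar x|\bar v)(w)$ with $\langle z,w\rangle\le\mu(T)+\gamma_*$.*

*Proof* By Lemma 3.3, choose $y_k\to\bar y$ such that $B_k:=\nabla J(y_k)\to B$ and $\lambda(B_k)\to\mu(T)$. Let $m\ge3$ and $r>r_m(T)$. Lemma 3.5 yields (3.5) with $\sigma_0=r$ and any $\gamma>(\mu(T)+r)\tan^2(\pi/m)$. The matrix $B$ does not depend on $m$, $r$ or $\gamma$, so Lemma 3.4 gives $\lambda(B)\le\mu(T)+\gamma_*$. Lemma 3.3 now provides the pair $(w,z)$ and the first two inequalities. The last inequality follows from $m\tan(\pi/m)\to\pi$. □

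**Corollary 3.7** (**validity of Conjecture 3.1 below quadratic growth**) *Suppose that $\inf_{m\ge3}r_m(T)/m^2\le0$. The following assertions are equivalent:*

(i) *$T$ is locally strongly maximally monotone.*

(ii) *$\kappa(T)>0$.*

(iii) *Condition (2.1) holds.*

*If they hold and $\liminf_m r_m(T)/m^2\le0$, then $\mu(T)=\kappa(T)$.*

*Proof* Lemma 3.3 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). Some $r_m(T)$ is less than $\infty$, so $T$ is locally hypomonotone. By Lemma 2.2 it is locally maximally hypomonotone. If $\mu(T)\le0$, then $\gamma_*\le\inf_m r_m(T)\tan^2(\pi/m)\le0$, because $m^2\tan^2(\pi/m)$ is bounded for $m\ge3$. Theorem 3.6 then contradicts (2.1). Thus $\mu(T)>0$, and Lemma 2.2 gives (i). The last assertion follows from (3.6), or from $\mu\le\kappa$ when $\mu(T)=\infty$. □

Monotone subsets of $\mathbb R\times\mathbb R$ are cyclically monotone, so $r_m=r_2$ when $n=1$. This recovers [12, Corollary 3.15]. Part (i) of the next result contains both the Lipschitz case and the smooth-plus-subdifferential case of [11]. Part (ii) concerns mappings that involve a subdifferential indirectly, a situation raised in [12, Remark 3.7].

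**Corollary 3.8** (**variational systems with nonsmooth data**)

(i) *Let $T=F+\partial g$, where $F$ is Lipschitz near $\bar x$, and $g$ is lower semicontinuous, prox-regular and subdifferentially continuous at $\bar x$ for $\bar v-F(\bar x)$. Then the three assertions of Corollary 3.7 are equivalent, and they imply $\mu(T)=\kappa(T)$.*

(ii) *Let*
$$T(x)=\{v\mid(v,0)\in(G(x,y),H(x))+\partial g(x,y)\text{ for some }y\in\mathbb R^d\}$$
*have locally closed graph. Suppose that $G$ is Lipschitz with constant $\ell_0$ in $x$ and $\ell_1$ in $y$, that $H$ is $\ell_2$-Lipschitz, and that $g-\frac\sigma2\|y\|^2$ is proper, lower semicontinuous and convex for some $\sigma>0$. If $\kappa(T)>(\ell_1+\ell_2)^2/(4\sigma)$, then $T$ is locally strongly maximally monotone.*

*Proof* (i) The assumptions on $g$ provide $\rho\ge0$ such that
$$\langle u_i,x_i-x_{i+1}\rangle\ge g(x_i)-g(x_{i+1})-\tfrac\rho2\|x_i-x_{i+1}\|^2$$
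for all $(x_i,u_i)\in\operatorname{gph}\partial g$ near $(\bar x,\bar v-F(\bar x))$. Sum these inequalities and apply (2.3) to $f_i=F(x_i)$. If $\ell$ is a Lipschitz constant of $F$, we obtain $r_m(T)\le\rho+\ell/\sin(\pi/m)=O(m)$. Corollary 3.7 applies.

(ii) Choose $y_i$ corresponding to $(x_i,v_i)\in\operatorname{gph}T$. The subgradient inequality and (2.3) give
$$\sum_i\langle v_i,x_i-x_{i+1}\rangle\ge\frac\sigma2\|\Delta y\|^2-\frac{\ell_0\|\Delta x\|^2+(\ell_1+\ell_2)\|\Delta x\|\|\Delta y\|}{2\sin(\pi/m)}.$$
Minimizing over $\|\Delta y\|$ yields
$$r_m(T)\le\frac{\ell_0}{\sin(\pi/m)}+\frac{(\ell_1+\ell_2)^2}{4\sigma\sin^2(\pi/m)}.$$
By Lemma 2.2, $T$ is locally maximally hypomonotone. Theorem 3.6 shows that $\mu(T)>0$, and Lemma 2.2 completes the proof. □

We turn to sharpness. The next mapping is the one in [12, Example 3.5], where it is studied at the point corresponding to $c=1$. Computing all its cyclic constants shows that it is extremal in Theorem 3.6.

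**Example 3.9** (**equality for every cycle length**) Let $T_0:=P_0^{-1}$, where $P_0(\xi,\eta):=(\xi,\xi^2\eta)$. Take $\bar x=0$ and $\bar v=(0,c)$ with $c\ge0$. We claim that
$$\kappa(T_0)=1,\qquad\mu(T_0)=1-c^2,\qquad r_m(T_0)=\frac{c^2}{\sin^2(\pi/m)}-1\quad(m\ge2).\tag{3.7}$$
Thus $\kappa-\mu$, every term of the infimum in (3.6), and the right side of (3.6) are all equal to $c^2$.

Since $\nabla P_0(\bar v)=\operatorname{diag}(1,0)$, the relation $z\in D^*T_0(\bar x|\bar v)(w)$ means $w=(z_1,0)$. Hence $\kappa(T_0)=1$.

Fix $m\ge2$. Consider a cycle $v_i=(\xi_i,\eta_i)$, $x_i=P_0(v_i)$, with $|\xi_i|\le\delta$ and $|\eta_i-c|\le\delta\le1$. The left side of (3.1) equals
$$\Sigma=\tfrac12\|\Delta\xi\|^2+\tfrac12\sum_i\xi_i^2(\eta_i-\eta_{i-1})^2+\tfrac12\sum_i\xi_i^2(\eta_i^2-\eta_{i-1}^2).$$
Put $X:=\|\Delta\xi\|$ and $Z:=\xi_-\|\Delta\eta\|$. By (2.4) and $\|\Delta\eta\|\le2\delta\sqrt m$, we have $\xi_+\|\Delta\eta\|\le Z+m\delta X$. Moreover, $\|\Delta(\xi^2)\|\le2\xi_+X$ and $\|\Delta(\eta^2)\|\le2(c+\delta)\|\Delta\eta\|$. Applying (2.3) to the last sum gives
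$$\Sigma\ge\tfrac12X^2+\tfrac12Z^2-\frac{c+\delta}{\sin(\pi/m)}X(Z+m\delta X).$$
Also $\|\Delta x\|^2=X^2+\|\Delta(\xi^2\eta)\|^2$, where
$$\|\Delta(\xi^2\eta)\|\le\xi_+^2\|\Delta\eta\|+2(c+\delta)\xi_+X=O(\delta)(X+Z).$$
Therefore, with implied constants depending only on $m$, $c$ and $r$,
$$2\Sigma+r\|\Delta x\|^2\ge(1+r)X^2-\frac{2c}{\sin(\pi/m)}XZ+Z^2-O(\delta)(X^2+Z^2).$$
If $1+r>c^2/\sin^2(\pi/m)$, the right side is nonnegative for small $\delta$. This proves the upper bound for $r_m$ in (3.7). For $m=2$ it gives $\mu(T_0)\ge1-c^2$.

For $\xi\ne0$ and $h=(1,-c/\xi)$, we have $u:=\nabla P_0(\xi,c)h=(1,c\xi)$. Then $\langle h,u\rangle/\|u\|^2\to1-c^2$ as $\xi\to0$, so $\mu(T_0)\le1-c^2$. Finally, for $m\ge3$, Theorem 3.6 gives $c^2\le(1-c^2+r_m)\tan^2(\pi/m)$. This is the lower bound for $r_m$ in (3.7).

It was asked in [12] whether (2.1) implies $\kappa(T)>0$, and a sequence of matrices was proposed there as a possible obstruction. Joining those matrices by a curve, one can extract a negative answer from the realization theorem of Bartl, Fabian and Kolář [3]. That theorem does not control hypomonotonicity, which is essential here. The following example is explicit, is maximally monotone, and has cyclic constants of at most quadratic growth.

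**Example 3.10** (**positive definiteness without a modulus**) Let $T_1:=P_1^{-1}$, where
$$P_1(v):=\big(v_1,\ 2v_2+2\|v\|\big),\qquad v\in\mathbb R^2,$$
and take $\bar x=\bar v=0$. We claim that $T_1$ is maximally monotone and satisfies (2.1), while
$$\kappa(T_1)=\mu(T_1)=0\qquad\text{and}\qquad r_m(T_1)\le m^2/2.$$

For $v\ne0$ and $(p,q)=v/\|v\|$, the Jacobian of $P_1$ is
$$A(p,q)=\begin{pmatrix}1&0\\2p&2(1+q)\end{pmatrix}.$$
Whenever $p^2+q^2\le1$,
$$\langle z,A(p,q)^Tz\rangle=(z_1+pz_2)^2+(2+2q-p^2)z_2^2\ge(z_1+pz_2)^2+(1+q)^2z_2^2.\tag{3.8}$$
Hence the Lipschitz mapping $P_1$ is monotone, and so $P_1$ and $T_1$ are maximally monotone.

Let $z\in D^*T_1(0|0)(w)$. By (2.2), $w=A(p,q)^Tz$ for some $(p,q)$ in the closed unit disc. If $\langle z,w\rangle\le0$, then (3.8) forces either $z=0$, or $(p,q)=(0,-1)$ and $z_1=0$. In both cases $w=0$, which proves (2.1).

Now take $p^2+q^2=1$ with $p\ne0$, and put $z=(-p,1)$ and $w=A(p,q)^Tz=(p,2+2q)$. By (2.2), $z\in D^*T_1(0|0)(w)$, and
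$$\frac{\langle z,w\rangle}{\|w\|^2}\le\frac{(1+q)^2}{p^2}=\frac{1+q}{1-q}\to0\quad\text{as }q\downarrow-1.$$
Thus $0\le\mu(T_1)\le\kappa(T_1)\le0$.

It remains to estimate $r_m$. By density, it suffices to consider graph points with $x_i=(\xi_i,\zeta_i)$ and $\xi_i\neq0$. At such points $\zeta_i>0$, and the value of $T_1$ is $(\xi_i,\zeta_i/4-\xi_i^2/\zeta_i)$. With $\tau_i:=\zeta_{i+1}/\zeta_i$, the left side of (3.1) equals
$$\Sigma=\tfrac12\|\Delta\xi\|^2+\tfrac18\|\Delta\zeta\|^2+\sum_i\xi_i^2(\tau_i-1).$$
As in the Shisha–Mond inequality [16], the relation $(\xi_+^2-\xi_i^2)(\xi_i^2-\xi_-^2)\ge0$ gives
$$\xi_i^2(\tau_i-1)\ge\xi_i^2\tau_i+\frac{\xi_+^2\xi_-^2}{\xi_i^2}-\xi_+^2-\xi_-^2\ge2\xi_+\xi_-\sqrt{\tau_i}-\xi_+^2-\xi_-^2.$$
Since $\prod_i\tau_i=1$, we have $\sum_i\sqrt{\tau_i}\ge m$. Together with (2.4), this yields
$$\Sigma\ge-m(\xi_+-\xi_-)^2\ge-\tfrac14m^2\|\Delta x\|^2,$$
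which proves the claim.

**Theorem 3.11** (**the quadratic threshold**) *Let $n\ge2$ and $\rho_m\in[0,\infty]$ for $m\ge3$. Let $\mathcal H$ be the class of locally hypomonotone mappings on $\mathbb R^n$, each with a reference point and locally closed graph, such that $r_m\le\rho_m$ for all $m\ge3$. The following assertions are equivalent:*

(i) *$\inf_{m\ge3}\rho_m/m^2=0$.*

(ii) *Conjecture 3.1 holds for every $T\in\mathcal H$.*

(iii) *Every $T\in\mathcal H$ with $\kappa(T)>0$ is locally monotone.*

(iv) *Every $T\in\mathcal H$ satisfying (2.1) has $\kappa(T)>0$.*

*Moreover, if some $\rho_m$ is finite, then for every $\kappa_0\in[0,\infty)$,*
$$\min\{\mu(T)\mid T\in\mathcal H,\ \kappa(T)=\kappa_0\}=\sup_{m\ge3}\Big(\kappa_0\cos^2\frac\pi m-\rho_m\sin^2\frac\pi m\Big).\tag{3.9}$$

*Proof* By Corollary 3.7, (i) implies the other three assertions.

A planar example extends to $\mathbb R^n$ by taking its product with the mapping whose graph is $\{0\}\times\mathbb R^{n-2}$. This changes none of $\mu$, $\kappa$, $r_m$, or the validity of (2.1). Multiplying a mapping by $\varepsilon>0$ multiplies $\mu$, $\kappa$ and $r_m$ by $\varepsilon$.

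If (i) fails, choose $\varepsilon>0$ with $\rho_m\ge\varepsilon m^2$ for all $m\ge3$. Then $\varepsilon T_1\in\mathcal H$ violates (ii) and (iv). Take $c=2$ in Example 3.9. Since $\sin(\pi/m)\ge2/m$, we have $\varepsilon T_0\in\mathcal H$. This mapping has $\kappa=\varepsilon$ and $\mu=-3\varepsilon$, so it violates (iii).

Let $\mu_*$ be the right side of (3.9), so that $-\infty<\mu_*\le\kappa_0$. If $T\in\mathcal H$ and $\kappa(T)=\kappa_0$, then Theorem 3.6 applies by Lemmas 2.2 and 3.3. Rearranging (3.6) gives $\mu(T)\ge\mu_*$. Conversely, take $c^2=\kappa_0-\mu_*$ and $T=T_0+(\kappa_0-1)I$. By (3.7), $\kappa(T)=\kappa_0$ and $\mu(T)=\mu_*$. The definition of $\mu_*$ gives $r_m(T)=c^2/\sin^2(\pi/m)-\kappa_0\le\rho_m$, so $T\in\mathcal H$. □

## 4 Exact Error under Convex Gradient Perturbations

Theorem 3.11 is sharp for classes of mappings. We now fix one mapping and ask how large the error can become when the gradient of a convex function is added.

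Let $\Gamma$ be the set of points near which $\operatorname{gph}T$ is the graph of a $C^1$ mapping on an open subset of $\mathbb R^n$. We call $T$ *almost everywhere smooth* if $\operatorname{gph}T\setminus\Gamma$ has zero $n$-dimensional Hausdorff measure near $(\bar x,\bar v)$. This holds for $T_0$, for $T_1$, and for continuous semialgebraic single-valued mappings on $\mathbb R^n$.

Consider sequences $\Gamma\ni(x_k,v_k)\to(\bar x,\bar v)$, with Jacobians $M_k=S_k+K_k$ split into symmetric and skew parts. Consider also vectors $a_k,b_k$ such that
$$\|a_k\|=1,\qquad\sup_k\langle S_ka_k,a_k\rangle<\infty,\qquad b_k\to0,\qquad\limsup_k\langle S_kb_k,b_k\rangle\le1.\tag{4.1}$$
Define $\alpha(T)$ as the supremum of $\limsup_k\langle K_ka_k,b_k\rangle^2$ over all such choices. Let $\mathcal G$ be the set of convex $C^1$ functions $g:\mathbb R^n\to\mathbb R$ that are $C^2$ away from $\bar x$ and satisfy $\nabla g(\bar x)=0$.

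**Theorem 4.1** (**exact worst error for a given mapping**) *Let $T$ be locally maximally hypomonotone and almost everywhere smooth, with $\mu(T)<\infty$. Then*
$$\sup\big\{\kappa(T+\nabla g)-\mu(T+\nabla g)\ \big|\ g\in\mathcal G,\ \mu(T+\nabla g)<\infty\big\}=\alpha(T).\tag{4.2}$$
*Moreover, Conjecture 3.1 holds for all the mappings $T+\nabla g+\sigma I$, with $g\in\mathcal G$ and $\sigma\in\mathbb R$, if and only if $\alpha(T)=0$.*

*Proof* We may assume that $T=Q-sI$ globally. For $g\in\mathcal G$, the mapping $Q+\nabla g$ is maximally monotone. Hence Section 3 applies to $T+\nabla g$ with the same $t$ and with $J_g:=(Q+\nabla g+I)^{-1}$.

The map $(x,v)\mapsto(x,v+\nabla g(x))$ is locally bi-Lipschitz where $x\ne\bar x$. Also, $\nabla J_g=0$ almost everywhere on the level set $J_g^{-1}(\bar x)$. We can therefore apply Lemma 3.3 with a set $Y$ at each point of which either $\nabla J_g=0$ or
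$$\nabla J_g=(M+\nabla^2g(x)+tI)^{-1},\tag{4.3}$$
where $M$ is the Jacobian of $T$ at the corresponding point $(x,v)\in\Gamma$, and $x\neq\bar x$.

*Step 1: the upper bound.* Suppose that $\alpha(T)$ and $\mu(T+\nabla g)$ are finite. Choose $Y\ni y_k\to\bar y$ with $B_k:=\nabla J_g(y_k)\to B$ and $\lambda(B_k)\to\mu(T+\nabla g)$. Eventually $B_k$ has the form (4.3). Its associated symmetric operator is $S_k':=S_k+\nabla^2g(x_k)\succeq S_k$, and its skew operator is $K_k$. Let $a_k$ be a unit eigenvector for the least eigenvalue of $S_k'$. Then $\langle S_ka_k,a_k\rangle$ is bounded above.

Fix $\gamma>\alpha(T)$. If (3.5), with $S'_k$ in place of $S_k$, failed for every $\sigma_0$, there would be $k_j\to\infty$ and $b_j$ such that, for large $j$,
$$\langle(S'_{k_j}+jI)b_j,b_j\rangle=1,\qquad\langle K_{k_j}a_{k_j},b_j\rangle^2>\gamma.$$
Since $S_k'\succeq(1-t)I$, these vectors satisfy (4.1), contrary to $\gamma>\alpha(T)$. Lemma 3.4 therefore gives $\lambda(B)\le\mu(T+\nabla g)+\alpha(T)$. By Lemma 3.3,
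$$\langle z,w\rangle\le\mu(T+\nabla g)+\alpha(T)\quad\text{for some }\|w\|=1,\ z\in D^*(T+\nabla g)(\bar x|\bar v)(w).\tag{4.4}$$
This proves "$\le$" in (4.2), and also equality when $\alpha(T)=0$.

*Step 2: reduction to planes.* Let $0<\gamma<\alpha(T)$. Choose sequences satisfying (4.1) and $\langle K_ka_k,b_k\rangle^2>\gamma$. After moving the points slightly in $\Gamma$ and passing to a subsequence, we may assume that the $x_k$ are distinct and different from $\bar x$.

The space $L_k:=\operatorname{span}\{a_k,b_k\}$ is a plane. In a suitable orthonormal basis $e_k,f_k$ of it, the compression of $M_k$ to $L_k$ is
$$\begin{pmatrix}\lambda_k&-\beta_k\\\beta_k&d_k\end{pmatrix},\qquad1-t\le\lambda_k\le d_k.$$
Since $\lambda_k\le\langle S_ka_k,a_k\rangle$, we may assume that $\lambda_k\to\lambda_\infty\in\mathbb R$. Fix $N>0$ with
$$1-t+N/2\ge\lambda_\infty+1+\gamma,\tag{4.5}$$
and put $t':=t+N+1$.

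Write $(a_k',a_k'')$ and $(b_k',b_k'')$ for the coordinates of $a_k$ and $b_k$ in this basis. Then $\langle K_ka_k,b_k\rangle=\beta_k(a_k'b_k''-a_k''b_k')$. By (4.1),
$$(d_k+t')(a_k'')^2=O(1),\qquad(d_k+t')(b_k'')^2\le1+o(1).$$
Since $b_k\to0$, it follows that
$$|\beta_k|\to\infty,\qquad\liminf_k\frac{\beta_k^2}{d_k+t'}\ge\gamma.\tag{4.6}$$

Let $\Pi_k$ be the orthogonal projector onto $L_k^\perp$. By block inversion, as $R\to\infty$,
$$\big(M_k+(t+\sigma)I+R\Pi_k\big)^{-1}\to C_k(\sigma)\quad\text{uniformly for }\sigma\in[1,N+1].\tag{4.7}$$
Here $C_k(\sigma)$ vanishes on $L_k^\perp$ and acts on $L_k$ as
$$\frac1{(\lambda_k+t+\sigma)(d_k+t+\sigma)+\beta_k^2}\begin{pmatrix}d_k+t+\sigma&\beta_k\\-\beta_k&\lambda_k+t+\sigma\end{pmatrix}.$$
Choose $R_k>0$ so that the error in (4.7) is at most $1/k$ for $R\ge R_k/2$. By (4.6), every cluster point $B$ of $C_k(\sigma)$, as $k\to\infty$ with $\sigma\in[1,N+1]$, has the form $\theta ee^T$, where $\|e\|=1$ and $0\le\theta\le(\lambda_\infty+t+1+\gamma)^{-1}$. Every such $B$ satisfies
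$$\lambda(B)\ge\lambda_\infty+1+\gamma.\tag{4.8}$$

*Step 3: construction of $g$.* A monotone mapping with a continuous selection on an open set is single-valued there. We can thus choose disjoint closed balls $U_k\not\ni\bar x$, with centers $x_k$ and radii $\delta_k\to0$, on which $T$ is single-valued and $C^1$ with $\|\nabla T-M_k\|\le1/k$.

We use a standard logarithmic cutoff. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $E_k:=R_k\Pi_k-NI$ and, for $\eta_k\in(0,1]$,
$$\chi_k(x):=\psi\Big(\eta_k\log\frac{\delta_k}{\|x-x_k\|}\Big),\qquad\phi_k(x):=\tfrac12\chi_k(x)\langle E_k(x-x_k),x-x_k\rangle,$$
with $\chi_k(x_k):=1$. The derivatives of $\chi_k$ of order $j=1,2$ are $O(\eta_k\|x-x_k\|^{-j})$. Taking $\eta_k$ and $\delta_k$ small, we obtain smooth functions $\phi_k$ supported in the interior of $U_k$ with
$$\|\nabla^2\phi_k-\chi_kE_k\|\le1/k,\qquad\|\nabla\phi_k\|\le1/k.$$
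Define $g(x):=\frac{N+1}2\|x-\bar x\|^2+\sum_k\phi_k(x)$. This function is smooth away from $\bar x$. Since $|\phi_k(x)|\le\|x-\bar x\|/k$ and $\|\nabla\phi_k\|\le1/k$, it is $C^1$ on $\mathbb R^n$ with $\nabla g(\bar x)=0$. Away from $\bar x$ and the balls, its Hessian is $(N+1)I$. On $U_k$,
$$\big\|\nabla^2g-\big(1+(1-\chi_k)N\big)I-\chi_kR_k\Pi_k\big\|\le1/k.\tag{4.9}$$
The Hessian is therefore positive semidefinite away from $\bar x$, and $g\in\mathcal G$.

*Step 4: the two moduli.* The Jacobian of $T+\nabla g$ at $x_k$ is $M_k+I+R_k\Pi_k$. Testing it on $e_k$ gives $\mu(T+\nabla g)\le\lambda_\infty+1$.

We claim that (4.8) holds for every limit $B$ of matrices $B_j=\nabla J_g(y_j)$ with $Y\ni y_j\to\bar y$. After passing to a subsequence, one of two cases occurs.

*Case 1.* Every point $J_g(y_j)$ lies in some ball $U_k$, $k=k(j)$, and $\chi_k\ge\frac12$ at that point. Then $k(j)\to\infty$. By (4.3) and (4.9), $B_j^{-1}$ is within $2/k$ of a matrix $M_k+(t+\sigma_j)I+R\Pi_k$ with $\sigma_j\in[1,N+1]$ and $R\ge R_k/2$. Both matrices have inverses of norm at most $1$. Hence $\|B_j-C_k(\sigma_j)\|\le3/k$, and Step 2 gives (4.8).

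*Case 2.* No point $J_g(y_j)$ is of this kind. Then for each $j$, either $B_j=0$, or (4.3) holds with $\nabla^2g\succeq\frac N2I$. Thus $\lambda(B_j)\ge1-t+N/2$. Now (4.8) follows from (4.5) and upper semicontinuity.

By Lemma 3.3, $\kappa(T+\nabla g)\ge\lambda_\infty+1+\gamma\ge\mu(T+\nabla g)+\gamma$. This proves (4.2).

Finally, if $\alpha(T)>0$, a suitable shift $T+\nabla g+\sigma I$ of the mapping just constructed has $\mu<0<\kappa$, so it violates the conjecture. Suppose $\alpha(T)=0$. If $T+\nabla g+\sigma I$ satisfies (2.1), then its modulus $\mu$ is infinite or, by (4.4), positive. Lemma 2.2 gives local strong maximal monotonicity. The converse implication follows from Lemma 3.3. □

## 5 Conclusion

In dimension at least two, among classes defined by nonnegative bounds $\rho_m$ on the cyclic hypomonotonicity constants, the conjecture of [11] holds exactly when $\inf_{m\ge3}\rho_m/m^2=0$. The two kinds of positive definiteness in [12] coincide on exactly the same classes. The counterexample of [12] lies on the threshold and attains the optimal constant $\pi^2$ in (3.6). For an individual locally maximally hypomonotone mapping with finite modulus that is almost everywhere smooth, Theorem 4.1 determines whether the test survives all perturbations by gradients from $\mathcal G$ and by multiples of the identity. We have not obtained such a formula without the smoothness assumption, and our arguments are limited to finite dimensions.

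## References

1. Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. In: Nonlinear Functional Analysis, Proc. Sympos. Pure Math. **18**, Part 1, 1–9. AMS, Providence (1970)
2. Baillon, J.-B., Haddad, G.: Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. Israel J. Math. **26**, 137–150 (1977)
3. Bartl, D., Fabian, M., Kolář, J.: Clarke Jacobians, Bouligand Jacobians, and compact connected sets of matrices. J. Math. Anal. Appl. **516** (2022)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Daniilidis, A., Georgiev, P.: Cyclic hypomonotonicity, cyclic submonotonicity, and integration. J. Optim. Theory Appl. **122** (2004)
6. Fan, K., Taussky, O., Todd, J.: Discrete analogs of inequalities of Wirtinger. Monatsh. Math. **59**, 73–90 (1955)
7. Garrido, J.G.: Characterization of local maximal monotonicity through graphical derivatives. arXiv:2503.18867 (2025)
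8. Gfrerer, H., Outrata, J.V.: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J. Math. Anal. Appl. **508** (2022); arXiv:2106.00519
9. Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., Phat, V.T.: Local maximal monotonicity in variational analysis and optimization. arXiv:2308.14193 (2023)
10. Lin, M.: Extension of a result of Haynsworth and Hartfiel. Arch. Math. **104**, 93–100 (2015)
11. Mordukhovich, B.S., Nghia, T.T.A.: Local monotonicity and full stability for parametric variational systems. SIAM J. Optim. **26**, 1032–1059 (2016)
12. Nghia, T.T.A., Pham, D.T., Tran, T.T.T.: On the positive definiteness of limiting coderivative for set-valued mappings. Set-Valued Var. Anal. **29**, 283–300 (2021)
13. Poliquin, R.A., Rockafellar, R.T.: Prox-regular functions in variational analysis. Trans. Am. Math. Soc. **348**, 1805–1838 (1996)
14. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
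15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
16. Shisha, O., Mond, B.: Bounds on differences of means. In: Inequalities, 293–308. Academic Press, New York (1967)
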